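\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The flow network method and the schedule of a competition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The flow network method declares a team better than another one when, in the network of wins, the maximum flow from the first to the second exceeds the maximum flow in the opposite direction. Every partial order is known to arise in this way. We ask how much of that freedom remains once it is known who has played whom. We prove that the outcome is always the intersection of at most $\alpha+2$ rankings, where $\alpha$ is the largest number of teams no two of which have met. For every $\alpha\ge 2$ there are competitions which need $\alpha$ rankings. When every two teams have met, three rankings suffice and may be needed, and we determine exactly which outcomes occur. They are the orders obtained by substitution from reachability in oriented trees or, equivalently, the orders whose comparability graph has only distance-hereditary prime induced subgraphs.
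\end{abstract}

\noindent\textbf{Keywords:} Network flow, ranking problem, quasi-transitive relation, order dimension, crossing family, distance-hereditary graph.

\section{Introduction}

Consider a league without draws, some weeks into the second half of its season. Every two teams have met, but not all pairs have met equally often, so wins are no longer directly comparable. The flow network method, due to Gvozdik (1987) and Belkin and Gvozdik (1989) and developed by Bubboloni and Gori (2018), is meant for such unbalanced competitions. It regards each win as an arc of unit capacity from the winner to the loser. It then declares $x$ better than $y$ when more flow can be sent from $x$ to $y$ than from $y$ to $x$.

Bubboloni and Gori (2018) describe the possible outcomes in two extreme cases. If all pairs have met equally often, the method just counts wins. If nothing is assumed, the relation ``better than'' can be any partial order. The competitions that prove the second fact are peculiar, however, because in them two tied teams have never met. That leaves open what can happen in the league above and, more generally, how the schedule limits the outcome.

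Let us look at an example with seven teams $w,a_1,a_2,a_3,b_1,b_2,b_3$. For $i=1,2,3$, the numbers of matches won by each side are
\begin{equation}\label{table}
\begin{array}{|c||c|c||c|}
\hline
a_i & 7 & 6 & b_i\\ \hline
w & 3 & 2 & b_i\\ \hline
w & 2 & 2 & a_i\\ \hline
\end{array}
\end{equation}
and every other pair has played twice, with one win each. As checked in Example \ref{seven}, the method declares $a_i$ and $w$ better than $b_i$ and ties all the other pairs. No two rankings agree on exactly those six comparisons, but the following three, listed from best to worst, do:
\[
w\,a_1b_1a_2b_2a_3b_3,\qquad w\,a_3b_3a_2b_2a_1b_1,\qquad a_1a_2a_3\,w\,b_1b_2b_3.
\]
One might expect larger leagues to need more and more rankings. They do not. \emph{If every two teams have met, then there are three rankings such that $x$ is better than $y$ exactly when $x$ is above $y$ in all three.}

That is the first case of our main result, Theorem \ref{main}. For every competition, the outcome is the intersection of two rankings and of a partial order in which any two teams that have met are comparable. Hence $\alpha+2$ rankings suffice, where $\alpha$ is the largest number of teams no two of which have met. For instance, if a league consists of $d$ divisions and all pairs within each division have met, then $d+2$ rankings suffice, whatever the sizes of the divisions and the results. The bound is attained for $\alpha=1$. For $\alpha\ge2$ it is within two of the best possible bound, which we do not determine.

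Our second result, Theorem \ref{char}, describes all the outcomes that are possible when every two teams have met. It shows that even very simple relations are excluded. Take five teams in which $x_i$ is better than $x_j$ exactly when $j\ge i+2$, the familiar pattern of intransitive indifference of Luce (1956). That pattern never occurs in such a competition, and on five teams it is the only one that does not (Corollary \ref{five}). The Schulze method is subject to no such restriction (Proposition \ref{schulze}).

\vspace{3mm}

The least number of rankings whose intersection is a given partial order is its dimension (Dushnik and Miller, 1941). If the network of wins has no directed cycle, the outcome is its reachability order, and the bound $\alpha$ follows from the classical inequality between dimension and width (Dilworth, 1950; Hiraguchi, 1955). Theorem \ref{main} says that arbitrary cycles and capacities add at most two to that bound. The closest earlier results are those of Trotter and Moore (1977), who bound by three the dimension of an order whose cover graph is a tree, and of Trotter, Walczak and Wang (2018), who bound it by $d+2$ when every block has dimension at most $d$. We take from the latter paper the way in which the last two rankings are built. Its hypothesis on blocks is not available here, and the main work, done in Lemma \ref{ordering}, is to find a substitute for it.

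On the side of networks, Picard and Queyranne (1980) describe the minimum cuts of a single pair of vertices by a partial order. For all pairs at once, undirected networks have the cut trees of Gomory and Hu (1961), while directed networks in general do not (Bencz\'ur, 1995). We work instead with crossing families. We use the tree representation of Edmonds and Giles (1977) and the standard device of taking extreme members relative to a root (see Gabow, 1995). The link between oriented trees and distance-hereditary graphs is due to Cornelsen and Di Stefano (2009). We know of no earlier bound on the dimension of the outcome of the flow network method in terms of the schedule.

\section{Networks}

Let $V$ be a set of $n\ge2$ teams and let $A$ be the set of ordered pairs of distinct teams. A \emph{network} is a triple $N=(V,A,c)$, where $c(x,y)$ is a nonnegative integer, the number of times $x$ beat $y$. It is \emph{positive} if $c(x,y)>0$ for all $(x,y)\in A$. Two teams $x$ and $y$ have \emph{met} if $c(x,y)+c(y,x)>0$. We denote by $\alpha(N)$ the largest size of a set of teams no two of which have met. Thus $\alpha(N)=1$ means that every two teams have met.

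For $S\subseteq V$, put $c(S)=\sum_{x\in S,\,y\notin S}c(x,y)$. A \emph{cut from $x$ to $y$} is a set containing $x$ but not $y$. By the Maxflow-Mincut Theorem, the maximum flow value $\varphi_{xy}$ is the least capacity $c(S)$ of such a cut. A cut from $x$ to $z$ is a cut from $x$ to $y$ or from $y$ to $z$. So, for distinct $x,y,z$,
\begin{equation}\label{GH}
\varphi_{xz}\ge\min\{\varphi_{xy},\varphi_{yz}\}.
\end{equation}
Counting arcs also gives, for all $S,T\subseteq V$,
\begin{equation}\label{submod}
c(S)+c(T)=c(S\cap T)+c(S\cup T)+\sum_{x\in S\setminus T,\;y\in T\setminus S}\big(c(x,y)+c(y,x)\big).
\end{equation}

The \emph{flow relation} $\mathfrak F(N)$ consists of the pairs $(x,y)$ with $x=y$ or $\varphi_{xy}\ge\varphi_{yx}$. It is complete and quasi-transitive (Bubboloni and Gori, 2018, Theorem 3). It is therefore determined by its strict part
\[
P_N=\{(x,y)\in A:\varphi_{xy}>\varphi_{yx}\},
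\]
which is a partial order. We write $x\succ_N y$ for $(x,y)\in P_N$.

\section{Partial orders}

An \emph{order} on a finite nonempty set is an irreflexive and transitive relation $P$. We write $x>_Py$ for $(x,y)\in P$. A \emph{ranking} is an order in which any two elements are comparable. The \emph{dimension} $\dim P$ is the least number of rankings whose intersection is $P$. It is at most the \emph{width} of $P$, that is, the largest number of pairwise incomparable elements (Dilworth, 1950; Hiraguchi, 1955). A \emph{down-set} is a set $X$ such that $x\in X$ and $x>_Py$ imply $y\in X$.

Let $P'$ and $P''$ be orders on $V'$ and $V''$, where $V'\cap V''=\{v\}$. Let $p:V'\cup V''\to V'$ send $V''$ to $v$ and fix all other elements. The \emph{substitution} of $P''$ for $v$ in $P'$ is the order on $V'\cup V''$ which agrees with $P''$ on $V''$ and compares any other pair $x,y$ as $P'$ compares $p(x),p(y)$.

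More generally, let $W$ be a partition of a set $U$, let $Q$ be an order on $W$ and, for every $B\in W$, let $Q_B$ be an order on $B$. Their \emph{lexicographic sum} compares two elements of the same class $B$ by $Q_B$, and two elements of different classes as $Q$ compares the classes. It is obtained from $Q$ by repeated substitution. Intersections of lexicographic sums over the same partition can be computed term by term.

Given a network $N_P$ with capacity $1$ on the pairs of an order $P$ and $0$ elsewhere, transitivity shows that $\varphi_{xy}>0$ exactly when $x>_Py$. Hence
\begin{equation}\label{universal}
P_{N_P}=P.
\end{equation}
This is the construction of Bubboloni and Gori (2018, Proposition 6) mentioned in the introduction.

\section{Crossing families}

Let $W$ be a finite set. A set $X$ \emph{divides} $K$ if both $K\cap X$ and $K\setminus X$ are nonempty. Two subsets $X,Y$ of $W$ are \emph{linked} if $X\cap Y\ne\varnothing$ and $X\cup Y\ne W$. A family $\mathcal F$ of nonempty proper subsets of $W$ is
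\begin{itemize}
\item \emph{crossing} if $X\cap Y$ and $X\cup Y$ belong to $\mathcal F$ whenever $X,Y\in\mathcal F$ are linked;
\item \emph{separating} if every two-element subset of $W$ is divided by some member.
\end{itemize}
A graph $G$ on $W$ is \emph{compatible} with $\mathcal F$ if, whenever $X,Y\in\mathcal F$ are linked, no edge joins $X\setminus Y$ to $Y\setminus X$. A separating family defines an order $P(\mathcal F)$, in which $x$ is above $y\neq x$ when every member containing $x$ contains $y$.

We first show that the flow relation is assembled from orders of that kind.

\begin{proposition}\label{decomp}
Let $N$ be a network and let $U\subseteq V$ with $|U|\ge2$. There are a partition $W$ of $U$ into at least two classes and a separating crossing family $\mathcal F$ on $W$ such that:
\begin{itemize}
\item[(i)] the restriction of $P_N$ to $U$ is the lexicographic sum, over $P(\mathcal F)$, of the restrictions of $P_N$ to the classes;
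\item[(ii)] the graph which joins two classes when a team of the first has met a team of the second is compatible with $\mathcal F$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $k$ be the least value of $\varphi_{xy}$ over distinct $x,y\in U$. Call $x,y\in U$ equivalent if $x=y$ or $\min\{\varphi_{xy},\varphi_{yx}\}>k$. By \eqref{GH} this is an equivalence relation, and it has at least two classes. Let $W$ be the set of classes.

Every $S\subseteq V$ which divides $U$ has $c(S)\ge k$. Call such a set \emph{tight} if $c(S)=k$. For distinct $x,y\in U$, we have $\varphi_{xy}=k$ exactly when some tight set is a cut from $x$ to $y$. In particular, no tight set divides a class. Represent each tight set by the set of the classes it contains, and let $\mathcal F$ be the resulting family.

If $x$ and $y$ are in different classes, then the smaller of $\varphi_{xy}$ and $\varphi_{yx}$ equals $k$. Thus $\mathcal F$ is separating, and $x\succ_Ny$ if and only if $\varphi_{xy}>k$. That proves (i).

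Let $S$ and $T$ be tight sets represented by linked members of $\mathcal F$. Then $S\cap T$ and $S\cup T$ divide $U$, so both have capacity at least $k$. By \eqref{submod}, both are tight and no team of $S\setminus T$ has met a team of $T\setminus S$. Hence $\mathcal F$ is crossing and (ii) holds.
\end{proof}

For the rest of the section, fix a separating crossing family $\mathcal F$ on $W$, a compatible graph $G$ and an element $r\in W$. Put $P=P(\mathcal F)$.

If some member of $\mathcal F$ contains $x$ and avoids $r$, there is a smallest such member, because any two of them are linked. Denote it by $X_x$. Likewise, if some member contains $r$ and avoids $y$, let $X^y$ be the largest one. Let $\mathcal G$ be the family of all the sets $X_x$ and $X^y$. Suppose that $X\in\mathcal F$ contains $x$ and avoids $y$. Then so does $X_x$ if $r\notin X$, and so does $X^y$ if $r\in X$. Therefore $\mathcal G$ is separating and $P(\mathcal G)=P$.

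The next lemma is the core of the paper.

\begin{lemma}\label{ordering}
There is a linear order $<$ on $W$ such that:
\begin{itemize}
\item[(i)] $y<_Px$ implies $y<x$;
\item[(ii)] if $a<u<v<d$ and some $X\in\mathcal G$ contains $a$ and $v$ but neither $u$ nor $d$, then $uv$ is not an edge of $G$.
\end{itemize}
\end{lemma}

\begin{proof}
We refine an ordered partition of $W$ into \emph{cells}, starting from the single cell $W$. At each step we take a cell $K$ with $|K|\ge2$ and a suitable $Z\in\mathcal G$ dividing $K$. We replace $K$ by $K_1=K\cap Z$ followed by $K_2=K\setminus Z$. When all cells are singletons, their order is $<$. Property (i) holds however $Z$ is chosen, because $Z$ is a down-set of $P$.

For a cell $K$, let $K^-$ and $K^+$ be the unions of the cells before and after it. Refining other cells does not change these sets. Say that $X\in\mathcal G$ is \emph{left-anchored} at $K$ if it meets $K^-\cup\{r\}$, and \emph{right-anchored} at $K$ if it does not contain $K^+\cup\{r\}$. We maintain the following property for every cell $K$.
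\begin{itemize}
\item[(I)] There are $s,t\in W$ such that, for every $X\in\mathcal G$ dividing $K$, some $\widetilde X\in\mathcal F$ satisfies the following: $\widetilde X\cap K=X\cap K$; if $X$ is left-anchored at $K$, then $s\in\widetilde X$; if $X$ is right-anchored at $K$, then $t\notin\widetilde X$.
\end{itemize}
For $K=W$ it holds with $s=t=r$ and $\widetilde X=X$. We also make every step satisfy the following condition.
\begin{itemize}
\item[(E)] If $X\in\mathcal G$ divides $K$, is left-anchored at $K_2$ and is right-anchored at $K_1$, then no edge joins $K_1\setminus X$ to $K_2\cap X$.
\end{itemize}
That gives (ii). Indeed, at the step which separates $u$ from $v$, we have $u\in K_1\setminus X$, $v\in K_2\cap X$, $a\in K^-\cup K_1$ and $d\in K_2\cup K^+$.

It remains to choose $Z$ for a cell $K$ satisfying (I). Below, $X$ always denotes a member of $\mathcal G$ dividing $K$.

\medskip\noindent\emph{Case 1: some $Z\in\mathcal G$ dividing $K$ is both left-anchored and right-anchored at $K$.} We use that $Z$. We have $s\in\widetilde Z$, $t\notin\widetilde Z$ and $\widetilde Z\cap K=K_1$.

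If $X$ is left-anchored at $K_2$, then it is left-anchored at $K$ or it meets $K_1$. In both cases $\widetilde X\cap\widetilde Z\ne\varnothing$. Similarly, if $X$ is right-anchored at $K_1$, then $\widetilde X\cup\widetilde Z\neq W$. If both hold, then $\widetilde X$ and $\widetilde Z$ are linked, and (E) follows from the compatibility of $G$.

We check (I) for $K_1$ with the same $s$ and $t$. Let $X$ divide $K_1$. It is left-anchored at $K_1$ exactly when it is left-anchored at $K$. If it is not right-anchored at $K_1$, keep $\widetilde X$. Otherwise $\widetilde X$ and $\widetilde Z$ are linked, since they meet in $K_1$ and do not cover $W$. Then $\widetilde X\cap\widetilde Z\in\mathcal F$ agrees with $X$ on $K_1$, avoids $t$, and contains $s$ if $\widetilde X$ does. The check for $K_2$ is symmetric, using $\widetilde X\cup\widetilde Z$ when $X$ is left-anchored at $K_2$.

\medskip\noindent\emph{Case 2: there is no such set.} Sets avoiding $r$ are right-anchored and sets containing $r$ are left-anchored. So, for every $X$,
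\begin{equation}\label{single}
r\notin X\ \Rightarrow\ X\cap K^-=\varnothing,\qquad\qquad r\in X\ \Rightarrow\ K^+\subseteq X.
\end{equation}
Define the \emph{size} of $X$ as the cardinality of whichever of $X$ and $W\setminus X$ avoids $r$. Let $Z\in\mathcal G$ have the largest size among the members dividing $K$. Complementing all members of $\mathcal F$, reversing the order of the cells and exchanging $s$ and $t$ preserves the whole setting. We may thus assume that $r\notin Z$, so that $Z=X_z$ for some $z\in W$.

We claim that $X$ and $Z$ are linked in each of the following situations:
\begin{itemize}
\item[(a)] $r\notin X$ and $X$ is left-anchored at $K_2$;
\item[(b)] $r\in X$ and $X$ is right-anchored at $K_1$.
\end{itemize}
In (a), $X$ meets $K_1\subseteq Z$ by \eqref{single}, and both sets avoid $r$. In (b), $X$ avoids an element of $K_2$ by \eqref{single}, and $Z$ avoids it too. If $X$ and $Z$ were disjoint, then $W\setminus X$ would contain $Z$ and that element, against the choice of $Z$. The claim is proved. Every $X$ as in (E) satisfies (a) or (b), so (E) follows from compatibility.

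We check (I) for $K_1$ with $(s,t)=(r,z)$ and $\widetilde X=X$. Let $X$ divide $K_1$. If it is left-anchored at $K_1$, then $r\in X$ by \eqref{single}. Suppose that it is right-anchored at $K_1$. If $r\notin X$, then $z\notin X$, since otherwise $X\supseteq X_z\supseteq K_1$. If $r\in X$, then (b) shows that $X\cap Z$ belongs to $\mathcal F$. It is a proper subset of $Z=X_z$, so again $z\notin X$.

Finally, we check (I) for $K_2$ with $(s,t)=(z,r)$. Let $X$ divide $K_2$. If it is not left-anchored at $K_2$, then $r\notin X$ and we take $\widetilde X=X$. Otherwise (a) or (b) holds, because $X$ avoids an element of $K_2$, and we take $\widetilde X=X\cup Z\in\mathcal F$. That set agrees with $X$ on $K_2$ and contains $z$. If $X$ is right-anchored at $K_2$, then $r\notin X$ by \eqref{single}, so $r\notin X\cup Z$.
\end{proof}

\begin{proposition}\label{two}
There are an order $J$ on $W$, in which the ends of every edge of $G$ are comparable, and two rankings $L_1,L_2$ of $W$ such that $P=J\cap L_1\cap L_2$.
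\end{proposition}

\begin{proof}
Let $<$ be as in Lemma \ref{ordering}. Let $J$ be the transitive closure of
\[
P\cup\{(v,u): uv\mbox{ is an edge of $G$ and }u<v\}.
\]
It is contained in $>$, so it is an order. Taking minima and maxima with respect to $<$, put
\[
\ell(x)=\min\{a:a\le_Px\},\qquad h(x)=\max\{d:d\ge_Px\}.
\]
Let $x>_{L_1}y$ if $\ell(x)<\ell(y)$, or if $\ell(x)=\ell(y)$ and $x>y$. Define $L_2$ in the same way from $h$. If $x>_Py$, then $\ell(x)\le\ell(y)$, $h(x)\le h(y)$ and $x>y$. Hence $P\subseteq J\cap L_1\cap L_2$.

Conversely, let $(x,y)\in(J\cap L_1\cap L_2)\setminus P$. Put $a=\ell(x)$ and $d=h(y)$. From $L_1$ and $L_2$ we get $a\le\ell(y)\le y$ and $x\le h(x)\le d$. Choose $X\in\mathcal G$ containing $x$ and avoiding $y$. As $X$ is a down-set, $a\in X$ and $d\notin X$. Therefore $a<y<x<d$.

Since $x>_Jy$, there is a sequence $y=u_0<u_1<\dots<u_m=x$ in which consecutive elements are adjacent in $G$ or comparable in $P$. For some $i$ we have $u_i\notin X$ and $u_{i+1}\in X$. These two elements are not comparable in $P$, because $X$ is a down-set and $u_i<u_{i+1}$. So they are adjacent, and $a<u_i<u_{i+1}<d$ contradicts Lemma \ref{ordering}(ii).
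\end{proof}

\section{The dimension of the flow relation}

\begin{theorem}\label{main}
Let $N$ be a network. There are an order $J$ on $V$, in which any two teams that have met are comparable, and two rankings $L_1,L_2$ of $V$ such that
\[
P_N=J\cap L_1\cap L_2.
\]
In particular, $\dim P_N\le\alpha(N)+2$.
\end{theorem}

\begin{proof}
We prove the first statement for the restriction of $P_N$ to every nonempty $U\subseteq V$, by induction on $|U|$. The case $|U|=1$ is trivial. Otherwise, take $W$, $\mathcal F$ and the compatible graph from Proposition \ref{decomp}. Proposition \ref{two} gives a triple $(J,L_1,L_2)$ on $W$, and induction gives a triple on each class. Form the three lexicographic sums. The last two are rankings, and the intersection of all three is the restriction of $P_N$ to $U$. Two teams which have met lie in the same class or in adjacent classes, so they are comparable in the first sum.

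No two teams in a set of pairwise $J$-incomparable teams have met. Thus $J$ has width at most $\alpha(N)$, and so $\dim J\le\alpha(N)$.
\end{proof}

When $\alpha(N)=1$, the order $J$ is itself a ranking. The competition in the introduction shows that none of the three rankings can then be spared.

\begin{example}\label{seven}{\rm
Let $N$ be the network described in \eqref{table}. Remove one win of $a_i$ over $b_i$ and one win of $w$ over $b_i$, for each $i$. What remains is a symmetric positive network in which every team has $12$ wins. There, sets of one, two and three teams have capacity at least $12$, $24-2\cdot6$ and $3\cdot4$, respectively. By symmetry every cut has capacity at least $12$. So all maximum flow values in $N$ are at least $12$, and those from $a_i$ and from $w$ to $b_i$ are at least $13$. Each remaining ordered pair has a cut of capacity $12$ among the sets $\{b_i\}$, $\{a_i,b_i\}$ and $V\setminus\{a_i\}$. Hence $P_N$ consists of the pairs $(a_i,b_i)$ and $(w,b_i)$.

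This order is a well-known tree of dimension three, as we verify. Suppose that it is the intersection of two rankings. Up to relabelling, the first has $b_1>b_2>b_3$ and the second has $b_3>b_2>b_1$. In the first, $a_2>b_2>b_3$, so in the second $w>b_3>a_2$. In the second, $a_2>b_2>b_1$, so in the first $w>b_1>a_2$. Then $w\succ_Na_2$, a contradiction.}
\end{example}

\begin{corollary}
Let $f(a)$ be the largest value of $\dim P_N$ over all networks, on any number of teams, with $\alpha(N)\le a$. Then $f(1)=3$ and, for every $a\ge2$, $a\le f(a)\le a+2$.
\end{corollary}

\begin{proof}
Only $f(a)\ge a$ is left to prove. Let $P$ be the order on $x_1,\dots,x_a,y_1,\dots,y_a$ consisting of the pairs $(x_i,y_j)$ with $i\ne j$. It has dimension $a$ (Dushnik and Miller, 1941), and $\alpha(N_P)=a$. Apply \eqref{universal}.
\end{proof}

The definition of $\mathfrak F(N)$ involves $n(n-1)$ maximum flows, but the proof above uses far fewer. Here a \emph{flow computation} returns, for one ordered pair, the maximum flow value and the smallest and largest minimum cuts. Both cuts are read off from the residual network of a maximum flow.

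\begin{proposition}
The flow relation of a network can be determined from at most $4(n-1)$ flow computations. Given the list of the pairs that have met, so can $J$, $L_1$ and $L_2$.
\end{proposition}

\begin{proof}
Cheng and Hu (1991) show that, for any function on the bipartitions of $V$, $n-1$ calls to a routine returning a minimum bipartition separating a given pair determine the minimum values for all pairs. For the function $\min\{c(S),c(V\setminus S)\}$, a call costs two flow computations. We thus obtain $\min\{\varphi_{xy},\varphi_{yx}\}$ for all pairs, and with it all the partitions used in the proof of Theorem \ref{main}.

Consider one such partition, with $p$ classes and least flow value $k$. Choose one team from each class, and let $r$ be one of those teams. For any other chosen team $x$, the set $X_x$ exists exactly when $\varphi_{xr}=k$, and it is then given by the smallest minimum cut from $x$ to $r$. Dually, $X^x$ is obtained from the pair $(r,x)$. So $2(p-1)$ computations give $\mathcal G$, and the constructions of Lemma \ref{ordering} and Proposition \ref{two} use only $\mathcal G$ and $G$. The numbers $p-1$ add up to $n-1$.
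\end{proof}

\section{Competitions in which every two teams have met}

An order $P$ on $W$ is a \emph{tree order} if there is an oriented tree, whose vertex set contains $W$, such that for distinct $x,y\in W$ we have $x>_Py$ exactly when a directed path leads from $x$ to $y$. Let $\mathcal T$ be the smallest class of orders which contains the tree orders and is closed under substitution.

The \emph{comparability graph} of an order joins its comparable pairs. A \emph{module} of a graph is a set $M$ of vertices such that every other vertex is adjacent to all or to none of $M$. A graph with at least three vertices is \emph{prime} if every module with two or more vertices is the whole vertex set. Prime graphs are connected. A graph is \emph{distance-hereditary} if its connected induced subgraphs preserve distances.

\begin{theorem}\label{char}
Let $P$ be an order on $V$. The following are equivalent:
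\begin{itemize}
\item[(a)] $P=P_N$ for a network $N$ on $V$ in which every two teams have met;
\item[(b)] $P=P_N$ for a positive network $N$ on $V$;
\item[(c)] $P\in\mathcal T$;
\item[(d)] every prime induced subgraph of the comparability graph of $P$ is distance-hereditary.
\end{itemize}
\end{theorem}

Clearly (b) implies (a). The other implications are proved in the next two subsections.

\subsection{Networks and oriented trees}

A family of nonempty proper subsets of $W$ is \emph{cross-free} if any two linked members are nested. Equivalently, fix any $v\in W$ and replace the members containing $v$ by their complements. The family is cross-free when the resulting family is \emph{laminar}, that is, when any two of its members are nested or disjoint.

\begin{lemma}\label{tree}
An order is a tree order if and only if it equals $P(\mathcal F)$ for a separating cross-free family $\mathcal F$.
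\end{lemma}

\begin{proof}
Take an oriented tree and a map $\pi$ from $W$ to its vertices. With each arc associate the set of the elements mapped to the side of its head, discarding $\varnothing$ and $W$. By Edmonds and Giles (1977), the families so obtained are exactly the cross-free ones. Such a family is separating exactly when $\pi$ is injective. The path from $\pi(x)$ to $\pi(y)$ is directed exactly when no arc has $\pi(x)$ on the side of its head and $\pi(y)$ on the side of its tail.
\end{proof}

\begin{proof}[Proof that (a) implies (c)]
In Proposition \ref{decomp} the compatible graph is now complete. So linked members of $\mathcal F$ are nested, and $P(\mathcal F)$ is a tree order. By induction on $|U|$, the restriction of $P_N$ to every nonempty $U\subseteq V$ belongs to $\mathcal T$.
\end{proof}

For the converse, call a cross-free family on $V$ a \emph{certificate} for $N$ if it contains a minimum cut from $x$ to $y$ for every $(x,y)\in A$ with $x\not\succ_Ny$.

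\begin{lemma}\label{positive}
If $N$ has a certificate $\mathcal C$, then some positive network on $V$ has the same flow relation and the same certificate.
\end{lemma}

\begin{proof}
Fix $(x,y)\in A$. Complementing the members of $\mathcal C$ that contain $x$ gives a laminar family on $V\setminus\{x\}$. List $V\setminus\{x\}$ so that every member of that family is an interval and $y$ comes first. This is done by recursively listing the maximal members one after another, always starting with the part that contains $y$. Put $x$ in front and close the list into a directed Hamiltonian cycle. The cycle uses the arc $(x,y)$. It leaves every nonempty proper subset of $V$ at least once, and every member of $\mathcal C$ exactly once.

Add to $N$ one such cycle, with unit capacities, for each of the $q=n(n-1)$ pairs. The new network is positive. Every $\varphi_{xy}$ increases by at least $q$. If $x\not\succ_Ny$, it increases by exactly $q$, and the minimum cut in $\mathcal C$ remains minimum. Hence ties and strict comparisons are both preserved.
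\end{proof}

\begin{proof}[Proof that (c) implies (b)]
We show that every order in $\mathcal T$ with at least two elements is $P_N$ for a positive network having a certificate. By Lemma \ref{positive}, it is enough each time to find any network with a certificate.

Let $P=P(\mathcal F)$ be a tree order, with $\mathcal F$ cross-free. The members of $\mathcal F$ are down-sets, so they have capacity $0$ in $N_P$. By \eqref{universal}, $N_P$ realizes $P$ and has $\mathcal F$ as a certificate.

Now let $P$ be the substitution of $P''$ for $v$ in $P'$, where both orders have at least two elements. Let $N'$ and $N''$ be positive networks on $V'$ and $V''$ which realize them and have certificates. Multiplying the capacities of $N''$ by a constant, we may assume that each of them exceeds the total capacity of $N'$. Let $N$ be the union of the two networks, with capacity $0$ on all the remaining arcs. Then
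\[
c(S)=c'(S\cap V')+c''(S\cap V'').
\]
For a subset $X$ of $V'$ or of $V''$, put $\widehat X=X$ if $v\notin X$. If $v\in X$, let $\widehat X$ be the union of $X$ with the other one of $V'$ and $V''$. The capacity of $\widehat X$ in $N$ equals that of $X$ in its own network.

If $x,y\in V''$ are distinct, it follows that $\varphi_{xy}=\varphi''_{xy}$. For any other pair of distinct teams, a minimum cut cannot divide $V''$, so $\varphi_{xy}=\varphi'_{p(x)p(y)}$. In both cases a minimum cut $X$ of the smaller network gives the minimum cut $\widehat X$ of $N$. Thus $P_N=P$.

Finally, consider the sets $\widehat X$ with $X$ in one of the two certificates. Their sides avoiding $v$ form two laminar families, on the disjoint sets $V'\setminus\{v\}$ and $V''\setminus\{v\}$. So they form a cross-free family, which is a certificate for $N$.
\end{proof}

\subsection{Comparability graphs}

A bipartition $(X,Y)$ of the vertices of a graph is a \emph{split} if every vertex of $X$ with a neighbour in $Y$ is adjacent to every vertex of $Y$ with a neighbour in $X$. We use two known facts.

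First, a graph with at least two vertices is distance-hereditary if and only if it has rank-width at most one (Oum, 2005). The latter means that its vertices are the leaves of a tree of maximum degree at most three, every edge of which induces a split.

Second, if an order has at least three elements and its comparability graph is not prime, then it is the substitution of two smaller orders, both isomorphic to restrictions of it (Gallai, 1967).

\begin{proof}[Proof that (c) implies (d)]
In a substitution, $V''$ is a module of the comparability graph. So a prime induced subgraph lies in $V''$ or meets it in at most one vertex. It is thus enough to show that tree orders have distance-hereditary comparability graphs. That fact goes back to Cornelsen and Di Stefano (2009), and we include a short argument.

In an oriented tree representing the order on $W$, replace each vertex $v$ by a directed path through $v$. Let the old arcs entering $v$ enter distinct new vertices before $v$, and let the old arcs leaving $v$ leave distinct new vertices after $v$. Reachability within $W$ is unchanged. All degrees are now at most three, and those of the elements of $W$ are at most two. Two elements on opposite sides of an arc are comparable exactly when one reaches its tail and the other is reached from its head. So every arc which separates elements of $W$ induces a split. Move each element of $W$ to a new leaf attached at its position, and repeatedly delete the other leaves. The first fact then applies.
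\end{proof}

\begin{lemma}\label{oneway}
Let $P$ have a prime comparability graph and let $(X,Y)$ be a split of that graph. If neither $X$ nor $Y$ is a down-set, then $|X|=1$ or $|Y|=1$.
\end{lemma}

\begin{proof}
Let $X^*\subseteq X$ and $Y^*\subseteq Y$ consist of the elements having a neighbour on the opposite side. Let $M$ be the set of the elements which are above one element of the opposite side and below another one. By assumption, $x_1>_Py_1$ and $x_2<_Py_2$ for some $x_1,x_2\in X$ and $y_1,y_2\in Y$. As $x_1$ and $y_2$ are comparable, one of them belongs to $M$. So $M\neq\varnothing$.

Let $m\in M\cap X$, with $y<_Pm<_Py'$ and $y,y'\in Y^*$. An element of $X$ comparable with $m$ is comparable with $y$ or with $y'$. Hence all neighbours of $m$ lie in $X^*\cup Y^*$. An element of $X^*\setminus M$ is above all of $Y^*$ or below all of $Y^*$, so it is comparable with $m$. So is every element of $Y^*$. Therefore the neighbours of $m$ outside $M$ are exactly the elements of $(X^*\cup Y^*)\setminus M$. The same holds for $m\in M\cap Y$, and so $M$ is a module.

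If $M$ were the whole set, then $X$ and $Y$ would both be modules, against primality. Thus $M=\{m\}$, say with $m\in X$ and $y,y'$ as above. Another element of $X^*$ would be above $y'$ or below $y$, which would put $y'$ or $y$ in $M$. So $X^*=\{m\}$, and $m$ has no neighbour in $X$. By connectedness, $X=\{m\}$.
\end{proof}

\begin{proof}[Proof that (d) implies (c)]
Orders with at most two elements are tree orders. By induction and Gallai's theorem, we may assume that the comparability graph of $P$ is prime, and hence distance-hereditary. Take a tree of splits as in Oum's theorem. Let $\mathcal F$ consist of those sides of its splits which are down-sets. This family is cross-free. By Lemma \ref{tree}, it suffices to show that $\mathcal F$ is separating and that $P=P(\mathcal F)$. Both follow if $x>_Py$ whenever $x\ne y$ and no member of $\mathcal F$ contains $x$ and avoids $y$.

Let $x,y$ be such a pair. The edges on the path from the leaf $x$ to the leaf $y$ give sides
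\[
\{x\}=X_0\subseteq X_1\subseteq\dots\subseteq X_m=V\setminus\{y\},
\]
none of which is a down-set. We show by induction on $i$ that $x$ is above some element outside $X_i$. For $i=m$ this is the desired conclusion, and for $i=0$ it says that $X_0$ is not a down-set.

Let $i<m$ and $x>_Pz$ with $z\notin X_i$. We may assume that $z$ lies in $B=X_{i+1}\setminus X_i$. Then $B$ is a side of the split induced by the third edge at the corresponding vertex of the tree. Choose $u\in X_{i+1}$ and $v\notin X_{i+1}$ with $u>_Pv$. We show that $x>_Pv$.

If $u\in B$, neither $B$ nor its complement is a down-set, and the complement contains both $x$ and $v$. By Lemma \ref{oneway}, $u=z$, so $x>_Pv$. If $u\in X_i$, then $x$ and $v$ are comparable, because $X_i$ is a side of a split. Suppose that $v>_Px$. Then neither $X_i$ nor its complement is a down-set, and the complement contains both $z$ and $v$. Lemma \ref{oneway} gives $u=x$, against $u>_Pv$. Hence $x>_Pv$.
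\end{proof}

Theorem \ref{char} is now proved. Condition (d) shows that realizability depends only on which pairs of teams are tied.

\begin{corollary}\label{five}
Let $H$ be the order on $x_1,\dots,x_5$ in which $x_i$ is above $x_j$ exactly when $j\ge i+2$. If every two teams have met in $N$, then no restriction of $P_N$ is isomorphic to $H$. Up to isomorphism, $H$ is the only order on two to five teams which is not the outcome of such a competition.
\end{corollary}

\begin{proof}
A graph is distance-hereditary exactly when it has no induced house, gem, domino or cycle of length at least five (Bandelt and Mulder, 1986). The comparability graph of $H$ is the house, that is, the complement of a path on five vertices, and it is prime. So Theorem \ref{char} excludes $H$.

The other forbidden graphs with at most five vertices are the gem, which is not prime, and the $5$-cycle, which is not a comparability graph. A prime comparability graph determines its order up to reversal (Gallai, 1967), and $H$ is isomorphic to its reversal. That proves the second statement.
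\end{proof}

\section{The Schulze network method}

Let $s_{xy}$ be the maximum, over all paths from $x$ to $y$, of the least capacity on the path. The Schulze network method declares $x$ better than $y$ when $s_{xy}>s_{yx}$ (Schulze, 2011; Bubboloni and Gori, 2018). The function $s$ satisfies \eqref{GH}, which is the property that makes both methods quasi-transitive. The restrictions found above rest on \eqref{submod}, and they have no counterpart for that method.

\begin{proposition}\label{schulze}
Every order $P$ on $V$ is the strict part of the Schulze relation of a positive network.
\end{proposition}

\begin{proof}
Give capacity $2$ to the pairs in $P$ and capacity $1$ to the other arcs. By transitivity, $s_{xy}=2$ if $x>_Py$, and $s_{xy}=1$ otherwise.
\end{proof}

There are at least $2^{\lfloor n^2/4\rfloor}$ orders on $V$, since any set of pairs from one half of $V$ to the other half is an order. On competitions in which every two teams have met, the Schulze network method attains all of them. By Theorem \ref{main}, the flow network method attains at most $(n!)^3$.

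\vspace{8mm}
\noindent{\Large\bf References}
\vspace{2mm}
\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Bandelt, H.-J., Mulder, H.M., 1986. Distance-hereditary graphs. Journal of Combinatorial Theory (B) 41, 182--208.

Belkin, A.R., Gvozdik, A.A., 1989. The flow model for ranking objects. Problems of Cybernetics, Decision Making and Analysis of Expert Information, Moscow, 109--117 (in Russian).

Bencz\'ur, A.A., 1995. Counterexamples for directed and node capacitated cut-trees. SIAM Journal on Computing 24, 505--510.

Bubboloni, D., Gori, M., 2018. The flow network method. Social Choice and Welfare 51, 621--656. arXiv:1606.03898.

Cheng, C.K., Hu, T.C., 1991. Ancestor tree for arbitrary multi-terminal cut functions. Annals of Operations Research 33, 199--213.

Cornelsen, S., Di Stefano, G., 2009. Treelike comparability graphs. Discrete Applied Mathematics 157, 1711--1722.

Dilworth, R.P., 1950. A decomposition theorem for partially ordered sets. Annals of Mathematics 51, 161--166.

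Dushnik, B., Miller, E.W., 1941. Partially ordered sets. American Journal of Mathematics 63, 600--610.

Edmonds, J., Giles, R., 1977. A min-max relation for submodular functions on graphs. Annals of Discrete Mathematics 1, 185--204.

Gabow, H.N., 1995. Centroids, representations, and submodular flows. Journal of Algorithms 18, 586--628.

Gallai, T., 1967. Transitiv orientierbare Graphen. Acta Mathematica Academiae Scientiarum Hungaricae 18, 25--66.

Gomory, R.E., Hu, T.C., 1961. Multi-terminal network flows. Journal of the Society for Industrial and Applied Mathematics 9, 551--570.

Gvozdik, A.A., 1987. Flow interpretation of the tournament model for ranking. Abstracts of the VI-th Moscow Conference of Young Scientists on Cybernetics and Computing, p.~56 (in Russian).

Hiraguchi, T., 1955. On the dimension of orders. Science Reports of Kanazawa University 4, 1--20.

Luce, R.D., 1956. Semiorders and a theory of utility discrimination. Econometrica 24, 178--191.

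Oum, S., 2005. Rank-width and vertex-minors. Journal of Combinatorial Theory (B) 95, 79--100.

Picard, J.-C., Queyranne, M., 1980. On the structure of all minimum cuts in a network and applications. Mathematical Programming Study 13, 8--16.

Schulze, M., 2011. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. Social Choice and Welfare 36, 267--303.

Trotter, W.T., Moore, J.I., 1977. The dimension of planar posets. Journal of Combinatorial Theory (B) 22, 54--67.

Trotter, W.T., Walczak, B., Wang, R., 2018. Dimension and cut vertices: an application of Ramsey theory. In: {\it Connections in Discrete Mathematics}, Cambridge University Press, 187--199. arXiv:1505.08162.

\end{document}
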